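# Competition over Test Requirements Can Have No Pure Equilibrium, and Deciding Whether It Has One Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg, Li, and Monachou model schools that choose whether to require a costly test, and students who choose whether to take it. They describe two-school equilibria through thresholds on the test cost and leave larger markets open. We show how far such a description can go, keeping their Gaussian features, two student groups, and common ranking of schools.

With two schools and a common cost in the range they consider, a pure policy equilibrium is guaranteed if and only if the cost is at most half the gap between the schools' values. With many schools, the game encodes Subset Sum. For any $m$ positive integers, we construct a market of $4m+9$ schools in which the test cost sets a target and the pure equilibria correspond one-to-one to the subsets with that sum. Hence deciding whether a pure equilibrium exists is weakly NP-hard, and the costs at which one exists can form $2^m$ or more separate intervals. Moreover, a designated set of schools can display any prescribed finite sequence of equilibrium sets as the cost rises. The many-school results concern exact equilibria. They use schools whose values differ by less than the test cost, some with exponentially small capacities.

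## 1 Introduction

Selective universities have not converged on a common testing policy. The University of California stopped considering SAT and ACT scores, while MIT suspended its requirement and later restored it. Such decisions are linked, because a student pays for the test once and can then use the score everywhere. Whether she takes it depends on the policies of all the schools that she might attend.

**Background.** Garg, Li, and Monachou (2020), henceforth GLM, formalize the trade-off between the information that a test provides and the applicants that it excludes. In their strategic model, two ranked schools choose testing policies to maximize academic merit. Their Theorem 3 gives conditions under which three of the four policy pairs are equilibria. Roughly, both schools require the test at low costs, and one drops it when a group's cost passes a threshold. The theorem does not say that some policy pair is always an equilibrium. Their Appendix C proposes competition among many schools as a direction for further work.

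**Research questions.** We ask: *Must competing schools be able to settle on testing policies? Can the outcome in a larger market be described by a moderate number of cost thresholds, or by any efficiently checkable condition?*

**Contributions.** We answer both questions negatively, assuming P $\ne$ NP for the computational part.

First, we find the exact boundary for existence with two schools and a common test cost, under GLM's assumptions on costs. A pure equilibrium always exists when the cost is at most half the gap between the schools' values. For every larger cost in their range, there is a market in which the preferred school wants to copy its rival's policy and the rival wants to differ.

Second, and mainly, we construct markets in which the schools' equilibria solve Subset Sum, with the test cost as the target. This gives an unconditional lower bound: describing when an $n$-school market has a pure equilibrium can take at least $2^{(n-9)/4}$ cost intervals. It also gives NP-hardness, and shows that the model places no general restriction on how a subset of schools responds to a rising cost. The construction needs only two groups, two features, and one common cost, which can be an arbitrarily small fixed fraction of every school's value. It does use closely valued schools and finely tuned parameters, as Section 5 explains.

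**Organization.** Section 1.1 reviews earlier work, and Section 2 sets out the model. Section 3 explains the mechanism behind the main construction. Sections 4 and 5 treat two schools and many schools, and Section 6 concludes. The proofs are in the Appendix.

### 1.1 Related Work

**Economics of admissions.** The closest work is GLM, whose model builds on Phelps (1972). Their simulations already show that each school's best response can depend on the other's policy. One simulation in their appendix exhibits three of the four deviations in our two-school cycle, with a near tie in place of the fourth.

Chade, Lewis, and Smith (2014) study costly applications to two ranked colleges, and Adda and Ottaviani (2024) study self-selection under noisy evaluation. Liu and Garg (2021) and Dessein, Frankel, and Kartik (2023) analyze test-optional policies. Hancart (2025) studies competition in the design of tests. Bentley, Sen, and Ziani (2026) find discontinuous and non-monotone outcomes when two universities use a common score. We describe admissions by market-clearing cutoffs, as in Azevedo and Leshno (2016). We know of no earlier nonexistence proof or lower bound for GLM's policy game.

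**Complexity of pure equilibria.** Existence of a pure equilibrium is NP-hard in graphical games (Gottlob, Greco, and Scarcello 2005), weighted congestion games (Dunkel and Schulz 2008), and linear influence games (Irfan and Ortiz 2014). From this literature we borrow the idea of attaching a cycling subgame that settles only at a solution. Our auxiliary game is itself a linear influence game. Those reductions, however, can design the pattern of interactions between players. Here every school draws on the same two Gaussian populations and all students agree on the ranking, so the reduction must work with the interactions that the model supplies.

## 2 Model

We use GLM's strategic model with two features and $n$ schools. There is a unit mass of students, of whom a fraction $\pi$ are in group $B$ and the rest in group $A$. Skill is $q\sim\mathcal N(0,1)$ in both groups. A student in group $g$ has a transcript $\theta_1$ and a potential test score $\theta_2$. Each $\theta_k$ equals $q$ plus independent centered Normal noise of variance $\sigma_{gk}^2\in(0,\infty)$. The skill estimates without and with the test are
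$$X=\mathbb E[q\mid\theta_1,g],\qquad Z=\mathbb E[q\mid\theta_1,\theta_2,g].$$
Within a group, $X$, $Z-X$, and $q-Z$ are independent, centered, nondegenerate Normal variables, with
$$\operatorname{Var}X=\frac1{1+\sigma_{g1}^2},\qquad \operatorname{Var}(q-Z)=\frac1{1+\sigma_{g1}^{-2}+\sigma_{g2}^{-2}}.$$
We write $\Phi$ for the standard Normal CDF and $\bar\Phi=1-\Phi$.

**Schools.** School $J_i$ has capacity $C_i>0$, where $\sum_iC_i<1$. It is worth $v_i$ to every student, where $v_1>\dots>v_n$. Its policy is either *full* (test-based) or *sub* (test-free). Given a cutoff $t_i$, a test-free school admits all students with $X\ge t_i$. A test-based school admits the test takers with $Z\ge t_i$.

**Students.** The test costs $c\in(0,v_n)$. GLM allow this cost to depend on the group, but our examples do not need that freedom. Let $V_{\rm sub}$ be the value of a student's best test-free offer. Let $V_{\rm full}$ be the value of her best test-based offer if she takes the test. Each is zero when there is no such offer. Knowing her transcript and group, she takes the test when
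$$G:=\mathbb E\big[(V_{\rm full}-V_{\rm sub})^+\mid X,g\big]>c.$$
Indifferent students have mass zero. Each student enrolls at the best school that admits her.

**Equilibria.** Given the policies, cutoffs *clear the market* if each $J_i$ enrolls mass $C_i$. No school needs to leave seats empty. If one admitted all its applicants, every student would obtain a seat somewhere, which exceeds total capacity.

**Lemma 1 (Market clearing).** *Every policy profile has market-clearing cutoffs.*

A school's payoff is its *academic merit*, the mean skill of its enrolled students at market-clearing cutoffs. A *policy equilibrium* is a pure Nash equilibrium of the resulting game among schools. If a profile has several market-clearing cutoff vectors, any one may be selected. All our results hold for every selection.

## 3 Intuition: The role of congestion and participation

Suppose that the test is very accurate for everyone. Transcripts are very accurate in group $A$ and almost uninformative in group $B$. Suppose also that the schools' values are so close that nobody with a test-free offer pays for the test.

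The test-free schools then take the best group $A$ students, in order of rank. The test-based schools take the best group $B$ test takers, together with any sufficiently strong group $A$ students left over. A school that starts requiring the test affects the others in two ways.

**Congestion.** It moves from one pool to the other. This makes requiring the test less attractive to every school *below* it.

**Participation.** It changes the prizes available to test takers, and hence how many group $B$ students take the test. A larger pool makes requiring the test more attractive to schools both above and below it.

Consider small schools that are nearly indifferent between the two pools. Write $s_j=+1$ if school $j$ requires the test and $s_j=-1$ otherwise. In our construction, its gain from requiring the test is, to first order, proportional to
$$e_j=d_0+k_jw_j+\underbrace{\sum_{i\ne j}k_iw_is_i}_{\text{participation}}-\underbrace{\sum_{i<j}w_is_i}_{\text{congestion}}.\tag{1}$$
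Here $w_i$ is a rescaled capacity, $k_i$ is a rescaled value premium, and $d_0$ is set by the test cost.

A school can therefore influence those above it only through one number, the mass of test takers. We store $m$ bits in that number, at geometrically decreasing scales. A block of four schools responds to one bit and attracts just enough test takers to sustain it. The block's congestion effect then hides the bit from the schools below, apart from a remainder of $\pm a_\ell$. These remainders add up. A final block can settle only if their sum matches the target encoded in $d_0$.

## 4 Analysis of the two-school model

GLM assume that the cost is below both $v_2$ and $v_1-v_2$. Within that range, existence has an exact boundary.

**Theorem 1 (Existence with two schools).** *Fix $v_1>v_2$ and a common cost $0<c<\min\{v_2,v_1-v_2\}$.*

*(i) Low cost: If $c\le(v_1-v_2)/2$, then requiring the test is strictly dominant for $J_1$ in every market. Hence a policy equilibrium exists.*

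*(ii) High cost: If $c>(v_1-v_2)/2$, then some market has no policy equilibrium. In this market, $C_1,C_2<1/2$, the test is equally precise for both groups, and transcripts are more precise for group $A$.*

In part (ii), strictly profitable deviations form the cycle
$$(\text{full},\text{full})\to(\text{full},\text{sub})\to(\text{sub},\text{sub})\to(\text{sub},\text{full})\to(\text{full},\text{full}).$$
By dropping the test, $J_2$ gives group $B$ a safe offer and keeps students whom the test would have sent to $J_1$. School $J_1$ then drops the test to reach them. Once it has done so, $J_2$ can require the test without losing its high scorers. Since group $B$ is now taking the test again, $J_1$ wants to see the scores too. The example has a small group $B$ and total capacity above one half, as GLM's two-school model permits.

## 5 Extension: Many schools

### 5.1 Equilibria as solutions of Subset Sum

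**Theorem 2 (Policy equilibria with many schools).** *Fix a rational $\kappa\in(0,1/10]$. Given positive integers $a_1,\dots,a_m$ with sum $a$, one can construct in polynomial time:*

- *a market with rational parameters and $n=4m+9$ schools, of which $m$ are designated and labeled $1,\dots,m$;*
- *a strictly increasing affine function $c(\cdot)$ mapping $[0,a]$ into $[0.99\kappa,1.01\kappa]$.*

*The following hold for each integer $T\in[0,a]$ when the test costs $c(T)$.*

*(i) Equilibria: Map each policy profile to the set of designated schools that require the test. This map is a bijection from the policy equilibria to*
$$\Big\{I\subseteq\{1,\dots,m\}:\ \sum_{\ell\in I}a_\ell=T\Big\}.$$
*Every policy equilibrium is strict.*

*(ii) Market: Total capacity is at most $1/15$, all values lie in $[1,1.06]$, and $v_1-v_n<c(T)$. The test is equally precise for both groups, and transcripts are more precise for group $A$.*

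The construction has two restrictions. First, the gaps between values are below the cost, unlike in Theorem 1. GLM exclude such gaps with two schools in order to avoid outcomes where nobody takes the test. In each of our equilibria, at least one sixth of the students take it. Second, some capacities, noise variances, cost increments, and payoff differences are exponentially small in the input length. The theorem thus concerns exact equilibria.

### 5.2 Limits on threshold characterizations

**Corollary 1 (Lower bounds).** *The following hold within the family of markets in Theorem 2.*

*(i) Thresholds: For each $n=4m+9$, there is a market in which the set of costs admitting a policy equilibrium has at least $2^m$ connected components.*

*(ii) Complexity: Deciding whether a policy equilibrium exists is weakly NP-hard.*

*(iii) Multiplicity: A market with $4m+9$ schools can have $\binom m{\lfloor m/2\rfloor}$ strict policy equilibria.*

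*(iv) Comparative statics: Let $\mathcal R_1,\dots,\mathcal R_K$ be arbitrary, possibly empty, families of subsets of $\{1,\dots,r\}$. There are a market, $r$ of its schools, and costs $c_1<\dots<c_K$ with the following property. At cost $c_j$, the subsets of these schools that arise as the test-requiring ones in a policy equilibrium are exactly the members of $\mathcal R_j$.*

In the market of part (i), the designated schools count in binary as the test becomes more expensive. Between any two successive counts lies a cost with no policy equilibrium.

Strategic test taking is essential to these results. Suppose instead that access to the test is exogenous, as in GLM's baseline model. Then $J_i$'s class depends only on the policies of $J_1,\dots,J_i$. Choosing best responses from the top of the ranking down gives a policy equilibrium for any $n$.

## 6 Conclusion

The trade-off between information and access need not lead to a stable set of testing policies. With two schools and a common cost in GLM's range, stability is guaranteed exactly up to half the value gap. With many closely valued schools, existence can switch on and off exponentially often as the cost rises, and it is NP-hard to decide. Neither heterogeneous preferences nor unequal costs are needed.

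A tractable theory of larger markets must therefore add assumptions or relax the equilibrium concept. We leave open whether hardness persists when all value gaps exceed the cost, or when schools ignore gains below a fixed size.

## References

Adda, J., and M. Ottaviani (2024). Grantmaking, grading on a curve, and the paradox of relative evaluation in nonmarkets. *Quarterly Journal of Economics* 139.

Azevedo, E., and J. Leshno (2016). A supply and demand framework for two-sided matching markets. *Journal of Political Economy* 124.

Bentley, G., D. Sen, and J. Ziani (2026). The impact of competition on outcomes of score-based college admissions. arXiv:2605.25990.

Chade, H., G. Lewis, and L. Smith (2014). Student portfolios and the college admissions problem. *Review of Economic Studies* 81.

Dessein, W., A. Frankel, and N. Kartik (2023). Test-optional admissions. arXiv:2304.07551.

Dunkel, J., and A. Schulz (2008). On the complexity of pure-strategy Nash equilibria in congestion and local-effect games. *Mathematics of Operations Research* 33.

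Garg, N., H. Li, and F. Monachou (2020). Dropping standardized testing for admissions trades off information and access. arXiv:2010.04396; *Management Science*, doi:10.1287/mnsc.2023.02573. We follow the numbering of the revised arXiv version.

Gottlob, G., G. Greco, and F. Scarcello (2005). Pure Nash equilibria: Hard and easy games. *Journal of Artificial Intelligence Research* 24.

Hancart, N. (2025). Selection procedures in competitive admission. arXiv:2510.12653.

Irfan, M., and L. Ortiz (2014). On influence, stable behavior, and the most influential individuals in networks: A game-theoretic approach. *Artificial Intelligence* 215.

Karp, R. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

Liu, Z., and N. Garg (2021). Test-optional policies: Overcoming strategic behavior and informational gaps. arXiv:2107.08922.

Phelps, E. (1972). The statistical theory of racism and sexism. *American Economic Review* 62.

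## A Proofs of statements

We write $\mathbb E[V;E]$ for $\mathbb E[V\mathbf 1_E]$.

### A.1 Auxiliary lemmas

**Lemma A.1.** *(i) If $\mathbb E(V-q)^2\le\eta^2\le1$, then for every $t$ the events $\{V\ge t\}$ and $\{q\ge t\}$ differ with probability at most $2\sqrt\eta$.*

*(ii) If the unnormalized skill densities of two sets of students are within $h$ in $L^1$, then their total skills differ by at most $\sqrt h$.*

*Proof.* In (i), the events can differ only if $|V-q|>\sqrt\eta$ or $|q-t|\le\sqrt\eta$. These have probabilities at most $\eta$ and $\sqrt\eta$. In (ii), write the densities relative to the law of $q$ as $f_1,f_2\in[0,1]$. Cauchy–Schwarz gives $|\mathbb E[q(f_1-f_2)]|^2\le\mathbb E(f_1-f_2)^2\le h$. ∎

*Proof of Lemma 1.* Fix the cutoffs and a group. The value $V_{\rm sub}$ is a step function of $X$. On each step, $G$ is either identically zero or strictly increasing in $X$. Thus $G=c$ has probability zero. By dominated convergence, the enrollment $D_i(t)$ of each school is continuous in the cutoff vector $t$.

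Choose $M$ so large that, whatever the other cutoffs are:

- $t_i=M$ implies $D_i(t)<C_i$;
- $t_i=-M$ implies $\sum_jD_j(t)>\sum_jC_j$.

The second property is clearly attainable if $J_i$ is test-free. If it is test-based, a student without a test-free offer has $G\ge v_n\mathbb P(Z\ge-M\mid X,g)$. Since $c<v_n$, total enrollment then tends to one as $M\to\infty$.

By Brouwer's theorem, the map sending $t$ to the projection of $t+D(t)-C$ onto $[-M,M]^n$ has a fixed point. There, no coordinate equals $M$, so $D_i\le C_i$ for all $i$. Consequently no coordinate equals $-M$, and $D=C$. ∎

### A.2 Two schools (Proofs from Section 4)

*Proof of Theorem 1, Part (i).* If $J_1$ is test-free, it enrolls the mass $C_1$ with the highest $X$. Call its merit $\mu_{\rm sub}$. Suppose instead that it requires the test, with cutoff $t_1$ and merit $\mu_{\rm full}$. Under either policy of $J_2$, a student with $X>t_1$ has $G>(v_1-v_2)/2\ge c$ and takes the test. Hence
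$$C_1(\mu_{\rm full}-t_1)\ge\mathbb E[(Z-t_1)^+;X>t_1]>\mathbb E(X-t_1)^+\ge C_1(\mu_{\rm sub}-t_1).$$
The strict inequality holds because $Z$, given $X$ and $g$, is a nondegenerate Normal variable with mean $X$. So requiring the test is strictly dominant, and a best response by $J_2$ completes an equilibrium. ∎

*Proof of Part (ii).* Give the test noise variance $1$ in both groups. For numbers $x_1>x_2$ chosen below, set $C_1=\bar\Phi(x_1)$ and $C_1+C_2=\bar\Phi(x_2)$. Let $E_1$ be the event of enrolling at $J_1$, and $E_2$ the event of enrolling at either school. For each policy profile, define
$$U_i=\mathbb E[(q-x_i)\mathbf 1_{E_i}\mid B],$$
computed when students respond optimally to the cutoffs $(x_1,x_2)$.

*Step 1: We reduce the schools' payoffs to $U_1$ and $U_2-U_1$.* Hold group $B$'s variances fixed, set $\sigma_{A1}=\eta=\pi^8$, and let $\pi\to0$. Consider any market-clearing cutoffs.

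In group $A$, discard the students whose $X$ is within $\sqrt\eta$ of a cutoff, and those with $|Z-X|>\sqrt\eta$ or $|q-X|>\sqrt\eta$. They have mass $O(\sqrt\eta)$. For each remaining student, $X$, $Z$, and $q$ clear the same cutoffs. If the best school whose cutoff she clears requires the test, then Chebyshev's inequality gives
$$G\ge(1-\eta)\min\{v_2,v_1-v_2\}>c.$$
So she enrolls at that school whatever its policy, and enrolls nowhere if she clears neither cutoff.

Market clearing now gives $\bar\Phi(t_1)=C_1+O(\pi)$ and $\bar\Phi(\min\{t_1,t_2\})=C_1+C_2+O(\pi)$. Thus $t_i=x_i+O(\pi)$, and
$$\mathbb E[q-x_i;\,q\ge t_i]=\mathbb E(q-x_i)^++O(\pi^2).$$
The discarded students contribute $O(\eta^{1/4})=O(\pi^2)$ by Lemma A.1(ii). Group $B$'s contribution is continuous in the cutoffs, as in Lemma 1. Therefore
$$\mathbb E[q-x_i;E_i]=(1-\pi)\mathbb E(q-x_i)^++\pi U_i+o(\pi).$$
Enrollments are the same in all four profiles. For small $\pi$, strict comparisons of $U_1$ therefore carry over to $J_1$'s merit, and strict comparisons of $U_2-U_1$ carry over to $J_2$'s merit.

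*Step 2: We compute these payoffs when group $B$'s transcripts are weak.* Choose $z>0$ with $v_2\Phi(\sqrt2z)>c$. Let $\omega$ be the standard deviation of $X$ in group $B$, and set $x_1=\omega$ and $x_2=-z$. For small $\omega$, both capacities are below $1/2$.

As $\omega\to0$, group $B$'s pair $(X,Z)$ converges in law to $(0,Z_0)$, where $Z_0\sim\mathcal N(0,1/2)$, and its second moments stay bounded. We may replace $q$ by $Z$ in $U_i$, since enrollment depends only on $(X,Z)$. Put
$$M_0=\mathbb EZ_0^+,\qquad M_z=\mathbb E(Z_0+z)^+,\qquad \lambda=\mathbb E(q-1)^+.$$
These are positive, and $z<M_z<z+M_0$. We make three observations about group $B$.

- If $J_1$ is test-free, it takes the fraction $\bar\Phi(1)$ with $X\ge\omega$. Thus $U_1=\lambda\omega$.
- If $J_2$ requires the test, a student without a test-free offer has $G\ge v_2\mathbb P(Z\ge-z\mid X)$. By the choice of $z$, all but a vanishing fraction of such students take the test.
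- Under (full, sub), a test taker has either $X<-z$ or $\mathbb P(Z\ge\omega\mid X)>c/(v_1-v_2)>1/2$. In both cases $|X|$ exceeds a positive constant, which has probability $e^{-\Omega(1/\omega^2)}$. So $U_1=o(\omega)$ by Cauchy–Schwarz, and almost everyone enrolls at $J_2$.

These observations give the following payoffs.

| Profile | $U_1$ | Limit of $U_2-U_1$ |
|---|---|---|
| (full, full) | $M_0+o(1)$ | $M_z-M_0<z$ |
| (full, sub) | $o(\omega)$ | $z$ |
| (sub, sub) | $\lambda\omega$ | $z$ |
| (sub, full) | $\lambda\omega$ | $\bar\Phi(1)z+\Phi(1)M_z>z$ |

For small $\omega$, moving from each row to the next, and from the last to the first, strictly benefits the school that changes policy. Fix such an $\omega$, and then take $\pi$ small enough for Step 1. ∎

### A.3 An auxiliary game (Proofs from Section 5)

We first encode Subset Sum in the expression (1). Let $L_0\ge100$ be an integer, chosen later as a function of $\kappa$. Define
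$$p=m+1,\qquad L=L_0p^2a,\qquad \Gamma=2aL,\qquad \varphi=\frac{4a+2}{L}<0.02,\qquad d_0=a+1-2T,$$
$$W_\ell=10a\cdot3^{m-\ell},\qquad K_\ell=\frac{p+1-\ell}{L},\qquad R_\ell=L(W_\ell+a_\ell-K_\ell W_\ell).$$
There are $4m+4$ players, listed in the following order.

| Players | Sizes $w_j$ | Weights $k_j$ |
|---|---|---|
| Block $\ell=1,\dots,m$ | $10pW_\ell,\ \ 20pW_\ell,\ \ R_\ell+(10p+1)W_\ell,\ \ R_\ell$ | $K_\ell,\ K_\ell,\ K_\ell,\ K_{\ell+1}$ |
| Final block | $\Gamma+4a+2,\ \ \Gamma,\ \ \Gamma,\ \ \Gamma$ | all $1/L$ |

The sizes are positive integers. The weights are positive, nonincreasing, and at most $p/L\le1/L_0$. Only $d_0$ depends on $T$.

Call a sign vector $s$ *admissible* if $s_je_j>-1/4$ for all $j$, and *firm* if $s_je_j\ge1/4$ for all $j$. For $I\subseteq\{1,\dots,m\}$, define $s^I$ as follows. Block $\ell$ plays $(+,-,+,-)$ if $\ell\in I$ and $(-,+,-,+)$ otherwise. The final block plays $(+,-,-,+)$.

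**Lemma A.2.** *Every admissible vector equals $s^I$ for some $I$ with $\sum_{\ell\in I}a_\ell=T$. Conversely, every such $s^I$ is firm.*

*Proof.* Define player $j$'s *balance* by
$$d_j=d_0+\sum_ik_iw_is_i-\sum_{i<j}w_is_i,\qquad\text{so that}\qquad e_j=d_j+k_jw_j(1-s_j).$$
In an admissible vector,
$$|d_j|\ge1/4\quad\Longrightarrow\quad s_j=\operatorname{sign}d_j.\tag{2}$$
We have $10pW_\ell\le R_\ell\le1.1LW_\ell$. Thus the sizes in block $\ell$ sum to at most $3LW_\ell$, and $\sum k_jw_j\le3pW_\ell$ over that block. Over the final block, $\sum k_jw_j=8a+\varphi$.

Say that block $\ell$ *alternates* if it plays $(\beta_\ell,-\beta_\ell,\beta_\ell,-\beta_\ell)$ for a sign $\beta_\ell$. Summing over such a block gives
$$\sum w_js_j=\beta_\ell W_\ell,\qquad\sum k_jw_js_j=\beta_\ell\Big(K_\ell W_\ell+\frac{R_\ell}L\Big)=\beta_\ell(W_\ell+a_\ell).\tag{3}$$

*Step 1: In an admissible vector, blocks $1,\dots,m$ alternate.* Suppose that the blocks before $\ell$ alternate. Let $d$ and $\beta_\ell$ be the balance and action of the first player in block $\ell$. By (3), each earlier block $i$ contributes $\beta_ia_i$ to $d$. Hence
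$$|d|\le(a+1)+a+(8a+\varphi)+3p\sum_{i\ge\ell}W_i\le12a+4.5pW_\ell\le6pW_\ell.$$
The second player's balance is $d-10pW_\ell\beta_\ell$, so (2) forces the action $-\beta_\ell$. The third player's balance is then $d+10pW_\ell\beta_\ell$, which forces $\beta_\ell$. The fourth player's balance is $d-(R_\ell+W_\ell)\beta_\ell$, which forces $-\beta_\ell$.

*Step 2: The final block enforces the target.* Let $I=\{\ell:\beta_\ell=+1\}$ and $r=2(\sum_{\ell\in I}a_\ell-T)$. Then $r$ is even, $|r|\le2a$, and $d_0+\sum_\ell\beta_\ell a_\ell=r+1$.

The first balance in the final block has absolute value at most $12a$. Since $\Gamma\ge200a$, (2) makes the second player oppose the first. The third balance then has absolute value at most $18a$, so the fourth player opposes the third. If the first player's action is $\beta$, this block's contribution to $\sum k_jw_js_j$ is therefore $\varphi\beta$, and its first balance is $r+1+\varphi\beta$.

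If $\beta=-1$, the first player has $e_j=r+1+4a+\varphi>1/4$, which is not admissible. So $\beta=+1$ and $r+1+\varphi>-1/4$, which gives $r\ge0$.

The third balance is $r-4a-1+\varphi<-1/4$, so the third player chooses $-1$. For that player, $e_j=r-1+\varphi$ must be below $1/4$, which gives $r\le0$. Thus $r=0$ and $s=s^I$.

*Step 3: If $r=0$, then $s^I$ is firm.* By (3), the first balance in block $\ell$ is $d=1+\varphi+\sum_{i\ge\ell}\beta_iW_i$. Since $\sum_{i>\ell}W_i=W_\ell/2-5a$, we have $\beta_\ell d\in[W_\ell/2,3W_\ell/2]$.

For every player, $s_je_j\ge s_jd_j-2k_jw_j$. The first player of the block has $s_jd_j\ge W_\ell/2$ and $2k_jw_j\le W_\ell/5$. By the formulas in Step 1, the other three have $s_jd_j\ge9pW_\ell$, while $2k_jw_j\le6pW_\ell$. In the final block, the four values of $e_j$ are
$$1+\varphi,\qquad\varphi-1-\Gamma,\qquad\varphi-1,\qquad\Gamma-4a-1+\varphi.$$
In every case $s_je_j\ge1/4$. ∎

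### A.4 The market and its enrollments (Proofs from Section 5)

**Positions.** Set $\pi=2/3$. Define a student's *position* as $y=\bar\Phi(q)/\kappa$, so that lower positions are better. Measure enrollments in units of $\kappa/3$. Positions then have density $1$ in group $A$ and density $2$ in group $B$, on $(0,1/\kappa)$.

The skill at position $y$ and the mean skill between two positions are
$$\psi(y)=\bar\Phi^{-1}(\kappa y),\qquad\Psi(y,y')=\int_0^1\psi\big(y+(y'-y)x\big)\,dx.$$
The function $\psi$ is convex on $(0,5]$, and $\psi'\le-2\kappa$. Consequently,
$$\text{lowering either argument of }\Psi\text{ by }x\text{ raises }\Psi\text{ by at least }\kappa x.\tag{4}$$
By continuity, we can fix a rational $\tau\in(0,1/20]$ with
$$\Psi(5\tau,1.1)>\Psi(0,1.5).\tag{5}$$
Note that $\Psi$ is Lipschitz on $[\tau/2,5]^2$.

**Parameters.** Let $H=\sum_jw_j$, which exceeds $L_0$, $a+1$, and $n$. Put
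$$\zeta=\frac{\kappa\tau}2,\qquad\Lambda=\frac{1+\zeta}\tau,\qquad b_0=1+H^{-2},\qquad\varepsilon=H^{-4},\qquad\eta=H^{-40}.$$
Constants in $O(\cdot)$ depend only on $\kappa$ and $\tau$. We take $L_0>2\Lambda/\kappa$, and large enough that all comparisons below hold whenever $H\ge L_0$. Set
$$\sigma_{A1}=\sigma_{A2}=\sigma_{B2}=\eta,\qquad\sigma_{B1}=1/\eta,\qquad c(T)=\kappa\big(1-\Lambda\varepsilon d_0/2\big).$$
School $J_i$ has capacity $C_i=\kappa\gamma_i/3$ and value $v_i=1+u_i+(n-i)H^{-7}$, as follows.

| School | $\gamma_i$ | $u_i$ | Policy derived in A.5 |
|---|---|---|---|
| $J_1$ | $\tau$ | $\kappa/2$ | full |
| $J_2$ | $\tau/b_0$ | $\kappa/2$ | sub |
| $J_{j+2}$, $1\le j\le4m+4$ (the *core*) | $\varepsilon w_j$ | $\Lambda k_j$ | given by $s_j$ |
| $J_{n-2}$ | $\tau$ | $0$ | full |
| $J_{n-1}$ | $\tau$ | $0$ | sub |
| $J_n$ | $N-\sum_{i<n}\gamma_i$ | $0$ | full |

The total $N$ is defined by the linear equation $f(b_0)=1$, where
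$$f(b)=\frac N{1+b}+\frac1b\Big(\zeta+\frac12\sum_{\rm core}u_i\gamma_i\Big).\tag{6}$$
Thus $N=2(1-\zeta)+O(H^{-2})\in[1.99,2]$. Also $\sum_{i<n}\gamma_i\le5\tau\le1/4$, so $\gamma_n\ge1.5$. Designated school $\ell$ is the core school of the first player in block $\ell$.

All parameters are rational and computable in polynomial time. Only the cost depends on $T$. It is strictly increasing and affine in $T$, and equals $\kappa+O(H^{-3})$. The values strictly decrease, with $v_n=1$ and $v_1=1+\kappa/2+O(H^{-6})$. This proves Theorem 2(ii).

For a policy profile, let $F_i$ and $S_i$ be the sums of $\gamma_j$ over the test-based and the test-free schools above $J_i$, respectively. Let $S$ be the sum over all test-free schools.

**Lemma A.3.** *The following hold for every profile and all market-clearing cutoffs.*

*(i) A test-free school $J_i$ has merit $\Psi(S_i,S_i+\gamma_i)+O(H^{-6})$.*

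*(ii) Suppose that $J_n$ requires the test. Let $b/2$ be the fraction of group $B$ that takes it. Then $b\in[1/2,3/2]$. With*
$$Y(x)=\min\Big\{\frac xb,\ \frac{x+S}{1+b}\Big\},$$
*a test-based school $J_i$ has merit*
$$\frac1{\gamma_i}\int_{F_i}^{F_i+\gamma_i}\psi(Y(x))\,dx+O(H^{-6}).$$
*Furthermore,*
$$\frac N{1+b}+\sum_{i\text{ test-based}}u_i\big[Y(F_i+\gamma_i)-Y(F_i)\big]=\frac c\kappa+O(H^{-6}).\tag{7}$$

*Proof.* Write $h=\sqrt\eta=H^{-20}$ and $y_i=\bar\Phi(t_i)/\kappa$. We begin with four facts.

- Lemma A.1(i) applies to $X$ in group $A$, and to $Z$ in both groups.
- Call a group $B$ student *typical* if $|X|\le h$. Since $\operatorname{Var}X\le\eta^2$ in that group, at most a fraction $\eta$ are not typical. Given a typical $X$, both $q$ and $Z$ are Normal with mean $X$ and variance $1-O(\eta^2)$. Each of these laws is within $O(h)$ of $\mathcal N(0,1)$ in total variation.
- Nobody with a test-free offer takes the test, because $v_1-v_n<c$.
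- Among schools with the same policy, cutoffs decrease down the ranking. Otherwise some school would enroll nobody.

*Step 1: Test-free schools.* Let $J_i$ be test-free. The students with $X\ge t_i$ are exactly those enrolled at test-free schools up to and including $J_i$. They form at most $1/15$ of the population, and thus include at most a fifth of group $A$. It follows that $t_i>h$, so no typical student has a test-free offer.

Up to mass $O(h)$, these students are therefore the group $A$ students with positions below $y_i$. Market clearing gives $y_i=S_i+\gamma_i+O(h)$. Subtracting the corresponding set for the preceding test-free school, $J_i$ enrolls the group $A$ positions in $[S_i,S_i+\gamma_i]$, up to mass $O(h)$. By Lemma A.1(ii), the error in merit is $O(\sqrt h/\gamma_i)=O(H^{-6})$. This proves (i).

*Step 2: The pool of test takers.* Suppose that $J_n$ requires the test, so $S\le1/4$. A group $A$ student with $X\ge t_n$ and no test-free offer has $G\ge1/2>c$, and takes the test. Group $A$ students with $X<t_n\le Z$ have mass $O(h)$. In group $B$, the decision to take the test depends only on $X$. The positions of its test takers thus have density $b$, up to $L^1$ error $O(h)$.

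Let $J_i$ be test-based. The test-based schools up to and including $J_i$ enroll exactly the test takers with $Z\ge t_i$. Up to $L^1$ error $O(h)$, their positions have density $b+\mathbf 1\{y>S\}$ on $(0,y_i)$. Writing $\nu(y)=by+(y-S)^+$, we obtain
$$\nu(y_i)=F_i+\gamma_i+O(h),\qquad\text{and in particular}\qquad\nu(y_n)=N-S+O(h).\tag{8}$$

*Step 3: Typical students are nearly indifferent.* Let $y_i^-$ be the value of $y_j$ for the preceding test-based school, or zero if there is none. Every typical student has $G=\kappa U+O(h)$, where
$$U=\sum_{i\text{ test-based}}v_i(y_i-y_i^-)\in[y_n,\,1.06y_n].$$
If all typical students take the test, then $b\ge2-2\eta$. Since $\nu(y)\ge(1+b)y-S$, (8) gives $y_n\le0.7$. Then $G<c$, a contradiction. If none takes it, then $b\le2\eta$, and (8) gives $y_n=N+O(h)$. Then $G>c$, again a contradiction.

So some typical students take the test and some do not, which forces $U=c/\kappa+O(h)$. In particular $y_n\in[0.9,1.1]$, which exceeds $S$. Now (8) gives $(1+b)y_n=N+O(h)$, and hence $b\in[1/2,3/2]$.

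*Step 4: Merits and participation.* The function $\nu$ has slope at least $1/2$, and its inverse is $Y$. Thus $y_i=Y(F_i+\gamma_i)+O(h)$. The merit formula follows from Step 2, Lemma A.1(ii), and the substitution $x=\nu(y)$. Finally,
$$U=y_n+\sum_{i\text{ test-based}}(v_i-1)(y_i-y_i^-).$$
Substituting our estimates for $U$, $y_n$, and $y_i$, and using $v_i-1=u_i+O(H^{-6})$ and $n\le H$, gives (7). ∎

### A.5 Equilibrium policies (Proofs from Section 5)

*Proof of Theorem 2, Part (i).* Steps 1–5 fix the policies of the five schools outside the core by iterated strict dominance. Step 6 identifies the remaining game. We omit the $O(H^{-6})$ merit errors of Lemma A.3, since every comparison below has margin $\Omega(H^{-4})$.

*Step 1: School $J_n$ requires the test.* Without the test, its merit is at most $\Psi(0,1.5)$. With the test, we use $Y(x)\le(x+S)/(1+b)$. We have $F_n+S\le5\tau$, and $N/(1+b)\le1.1$ by (7). Its merit is therefore at least $\Psi(5\tau,1.1)$, which is larger by (5). From now on $J_n$ requires the test, so Lemma A.3(ii) applies.

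*Step 2: School $J_1$ requires the test.* We first show that, whenever it does,
$$b\ge b_0-O(H^{-3}).\tag{9}$$
We may assume $b<b_0$. Then
$$\frac\tau b\ \ge\ \frac{\tau(1+b_0)}{b_0(1+b)}=\frac{\gamma_1+\gamma_2}{1+b}.$$
If $J_2$ is test-free, then $S\ge\gamma_2$, and so $Y(\gamma_1)\ge(\gamma_1+\gamma_2)/(1+b)$. If $J_2$ is test-based, the same lower bound holds for $Y(\gamma_1+\gamma_2)$. In either case the first two schools contribute at least $(\kappa/2)(\gamma_1+\gamma_2)/(1+b)$ to the sum in (7). The other terms are nonnegative, so
$$1+O(H^{-3})\ge\frac{N+\zeta(1+b_0)/b_0}{1+b}=\frac{1+b_0-O(H^{-3})}{1+b}.$$
The equality uses $f(b_0)=1$ and $\sum_{\rm core}\gamma_i=H^{-3}$. This proves (9), and hence $b\ge1+H^{-2}/2$.

With the test, $J_1$'s merit is at least $\Psi(0,\tau/b)$. Without it, its merit is $\Psi(0,\tau)$. By (4), requiring the test is better by $\Omega(H^{-2})$.

*Step 3: School $J_2$ drops the test.* Without the test, its merit is
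$$\Psi(0,\gamma_2)\ge\Psi(0,\tau)\ge\Psi(0.3\tau,0.7\tau),$$
where the second inequality uses the convexity of $\psi$. With the test, $F_2=\tau$ and $Y(x)\ge0.4x$, so its merit is at most $\Psi(0.4\tau,0.7\tau)$. This is smaller by a positive constant.

With these three policies fixed, the sum in (7) is at most $\zeta/b+O(H^{-3})$. Thus $f(b)\ge f(b_0)-O(H^{-3})$. Since $f'\le-1/4$ on $[1/2,3/2]$, this and (9) give
$$b=b_0+O(H^{-3})\tag{10}$$
in every remaining profile.

*Step 4: School $J_{n-2}$ requires the test.* We have $F_{n-2}=\tau+O(H^{-3})$ and $S_{n-2}=\tau/b_0+O(H^{-3})$. With the test, $Y(x)\le x/b$ and (10) show that its merit is at least
$$\Psi(\tau/b_0,\ 2\tau/b_0)-O(H^{-3}).$$
Without the test, its merit is
$$\Psi(\tau/b_0,\ \tau/b_0+\tau)+O(H^{-3}).$$
By (4), the former is larger by $\Omega(H^{-2})$.

*Step 5: School $J_{n-1}$ drops the test.* Without the test, its merit is $\Psi(\tau,2\tau)+O(H^{-2})$. With the test, $F_{n-1}=2\tau$, $S=\tau$, and $b=1$, each up to $O(H^{-2})$. On the relevant interval, $Y(x)=(x+\tau)/2+O(H^{-2})$. Its merit is then $\Psi(1.5\tau,2\tau)+O(H^{-2})$, which is smaller by a positive constant.

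*Step 6: The core plays the auxiliary game.* Fix the five policies above, and encode the core's policies by $s$. Now $S\ge\gamma_2+\tau$ and $b\ge1$. So $Y(x)=x/b$ for $x\le\tau+H^{-3}$, a range that covers $J_1$ and every test-based core school. Using (6), equation (7) becomes
$$f(b)+\frac{\Lambda\varepsilon}{2b}\sum_ik_iw_is_i=1-\frac{\Lambda\varepsilon d_0}2+O(H^{-6}).$$
Between $b$ and $b_0$,
$$f'=-\frac{1-\zeta}2-\zeta+O(H^{-2})=-\frac{\Lambda\tau}2+O(H^{-2}).$$
Since $f(b_0)=1$ and $\varepsilon\sum_ik_iw_i\le H^{-3}$, (10) yields
$$\tau(b-b_0)=\varepsilon\Big(d_0+\sum_ik_iw_is_i\Big)+O(H^{-5}).\tag{11}$$

Fix a core player $j$ and the other players' actions. Let $x_+$ and $x_-$ be the sums of $\varepsilon w_i$ over the earlier players with $s_i=+1$ and $s_i=-1$, respectively. If $j$ drops the test, its merit is $\Psi$ evaluated at the endpoints
$$\tau/b_0+x_-+x,\qquad x\in\{0,\varepsilon w_j\}.$$
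If $j$ requires the test, the endpoints are
$$\frac{\tau+x_++x}b=\frac\tau{b_0}-\tau(b-b_0)+x_++x+O(H^{-5}),\qquad x\in\{0,\varepsilon w_j\},$$
where $b$ satisfies (11) with $s_j=+1$. Since $x_+-x_-=\varepsilon\sum_{i<j}w_is_i$, requiring the test lowers each endpoint by
$$\varepsilon e_j+O(H^{-5}),$$
with $e_j$ as in (1). By (4), the school strictly prefers to require the test if $e_j\ge1/4$, and strictly prefers to drop it if $e_j\le-1/4$. In both cases the margin is $\Omega(H^{-4})$.

*Step 7: Conclusion.* Every policy equilibrium has the five policies of Steps 1–5, and its core vector is admissible by Step 6. Conversely, those five policies together with any firm core vector form a strict equilibrium. By Lemma A.2, the policy equilibria are exactly the profiles with core vector $s^I$, where $\sum_{\ell\in I}a_\ell=T$. In such a profile, designated school $\ell$ requires the test if and only if $\ell\in I$. ∎

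*Proof of Corollary 1.*

*Part (i).* Take $a_\ell=2^\ell$. Each of the $2^m$ even targets in $[0,2^{m+1}-2]$ has exactly one solution, and the odd targets have none. Since $c(\cdot)$ is strictly increasing, the costs of the even targets lie in different components.

*Part (ii).* Deciding whether some subset of given positive integers, written in binary, sums to a given target is NP-hard (Karp 1972). We may assume that the target is at most their sum. Theorem 2 reduces this problem to the existence of a policy equilibrium.

*Part (iii).* Take $a_\ell=1$ for all $\ell$, and $T=\lfloor m/2\rfloor$.

*Part (iv).* Let $\operatorname{val}(I)=\sum_{i\in I}2^{i-1}<2^r$ and $T_j=(K+j+1)2^r$. Use the following integers:

- the small integers $2^{i-1}$, for $1\le i\le r$;
- one large integer $T_j-\operatorname{val}(I)$ for each $j$ and each $I\in\mathcal R_j$;
- the integer $T_K+1$, which belongs to no solution and ensures that $T_K\le a$.

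The small integers sum to less than $T_1$, and each large integer exceeds $T_K/2$. A solution for target $T_j$ therefore contains exactly one large integer, say $T_{j'}-\operatorname{val}(I')$. If its small integers are indexed by $I$, then
$$T_j-T_{j'}=\operatorname{val}(I)-\operatorname{val}(I').$$
The left side is a multiple of $2^r$, and the right side has absolute value below $2^r$. So $j'=j$ and $I=I'\in\mathcal R_j$. Conversely, every $I\in\mathcal R_j$ gives a solution. Apply Theorem 2 with $c_j=c(T_j)$, and take the $r$ schools designated for the small integers. ∎
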